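\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\rr{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\ff{\mathbf{f}}
\def\HH{\mathcal{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Essential Lie Brackets as Quasi Differential Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the essential Lie bracket, namely the convex hull of the essential cluster values of a bounded iterated bracket, is a Quasi Differential Quotient ($QDQ$) of a composition of flows, whatever the length $m$ of the bracket. The vector fields need not be Lipschitz continuous. It is enough that their flows be unique, that their brackets of length $j<m$ be H\"older continuous with an exponent larger than $1-j/m$, and that those of length $m$ be bounded. These exponents are sharp. The same conclusion holds under the regularity hypothesis of Feleqi and Rampazzo, where the available results involve a larger set. This extends the theorem of Angrisani and Rampazzo on the commutator of two Lipschitz vector fields.
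\end{abstract}

\section{INTRODUCTION}

Generalizing a formula which goes back to Lie, F.~Rampazzo and H.~Sussmann \cite{RS1,RS2} showed that the flows of two Lipschitz vector fields $f,g$ satisfy
$$
d\Big(\Phi^{-g}_t\circ\Phi^{-f}_t\circ\Phi^{g}_t\circ\Phi^{f}_t(q)-q,\ t^2\,[f,g]_{set}(q)\Big)=o(t^2),
$$
where $[f,g]_{set}(q)$ is the convex hull of the limits at $q$ of the almost everywhere defined bracket. Angrisani and Rampazzo \cite[Section 5]{AR1} proved that $[f,g]_{set}(q)$ is a {\it Quasi Differential Quotient} ($QDQ$), in the sense of \cite{PR}, of this multi-flow, regarded as a function of $\eps=t^2$. This makes the bracket available to the open mapping and set-separation theorems for $QDQ$s.

The case of longer brackets, raised in \cite{AR2}, meets an obstruction. By \cite[Section 7]{RS2}, already for $[[f,g],h]$ the analogous convex hull is too small to describe the usual multi-flow. For this reason Feleqi and Rampazzo \cite{FR} attached to a formal bracket $B$ a larger set $B_{set}$, in which different parts of $B$ are evaluated along independent sequences of points. Such sets are used as $QDQ$s, for length three, in \cite{AR3}. Feleqi, Gupta and Rampazzo \cite{FGR} proved that for every length they are Generalized Differential Quotients of the usual multi-flows. The hypothesis in these works, called $C^{B-1,1}$, asks that a field which is differentiated $d$ times in $B$ be of class $C^{d-1,1}$. Below Lipschitz regularity, commutativity of flows has been studied for log-Lipschitz fields by Yao \cite{Yao} and, in the almost everywhere sense, for Sobolev fields (see \cite{BT} and the references therein).

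Our main result, Theorem \ref{main}, says that neither the enlargement of the bracket nor Lipschitz continuity is needed in order to obtain a $QDQ$. We work with the {\it essential bracket} $B_{ess}\subseteq B_{set}$, the convex hull of the essential cluster values of the bracket itself. For every $B$ of length $m$, it is a $QDQ$ of a multi-flow in each of the following situations:
\begin{itemize}
\item the fields have unique flows, their distributional brackets of length $j<m$ are H\"older continuous with an exponent larger than $1-j/m$, and those of length $m$ are bounded;
\item the fields are of class $C^{B-1,1}$.
\end{itemize}
In the first situation the fields may be nowhere differentiable, and the statement is false, for every $B$, at the exponents $1-j/m$. For $m=2$ the multi-flow is exactly that of \cite{AR1}, whose result is thus extended to all exponents larger than $1/2$. If $B=[B',X_m]$, the usual multi-flow still works, provided its last time is multiplied by a factor diverging as slowly as one wishes. For a general $B$ we use products of conjugates of the usual multi-flow. The price for the smaller set is a total time slightly larger than $\eps^{1/m}$.

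Several ingredients are classical. The bracket of H\"older fields is a Young product \cite{Young}, as in \cite{Yao}, and its mollification obeys an estimate of Constantin--E--Titi type \cite{CET}. Mollifying at a scale tied to $\eps$ is the method of \cite{AR1}, and our expansions belong to the chronological calculus \cite{AS}. The new step consists in averaging the multi-flow over an almost invariant set in the sense of F\o lner \cite{Fol}, so that all the parts of a bracket are sampled with nearly the same measure.

The paper is organized as follows. Section 2 contains the definitions and their first consequences. In Section 3 we expand and average multi-flows. Section 4 gives examples and proves the sharpness of the exponents. The main theorem is stated and proved in Section 5.

\section{DEFINITIONS AND BASIC PROPERTIES}

Vector fields are defined on an open set $\Omega\subseteq\rr^n$, a point $q\in\Omega$ is fixed, and regularity hypotheses are local. We write $\BB_r$ for the open ball of radius $r$ about the origin, and $u_\eta:=u*\varphi_\eta$, where $\varphi_\eta:=\eta^{-n}\varphi(\cdot/\eta)$. The mollifier $\varphi\ge0$ is supported in $\BB_1$ and, for convenience, is a product of one-dimensional kernels.

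\subsection{Quasi Differential Quotients and multi-flows}

\begin{definition}[\cite{PR,AR1}]\label{qdq}
A compact set $\Lambda\subset\Lin(\rr^p,\rr^n)$ is a {\em $QDQ$ of $F:\rr^p\rightsquigarrow\rr^n$ at $(\bar x,\bar y)$ in the direction of $\Gamma\subseteq\rr^p$} if, for some non-decreasing $\rho$ with $\rho(0^+)=0$ and all small $\delta>0$, one can find continuous maps $L_\delta,h_\delta$ on $(\bar x+\BB_\delta)\cap\Gamma$ with
$$
d(L_\delta(x),\Lambda)\le\rho(\delta),\qquad |h_\delta(x)|\le\delta\rho(\delta),\qquad \bar y+L_\delta(x)(x-\bar x)+h_\delta(x)\in F(x).
$$
\end{definition}

Let $\ff=(f_1,\dots,f_k)$ be continuous vector fields. A {\it word} is a finite string $w=(i_1,s_1)\cdots(i_N,s_N)$ of indices $i_l\in\{1,\dots,k\}$ and times $s_l\in\rr$. Its {\it duration} is $|w|:=\sum|s_l|$. The word $tw$ is obtained by multiplying all the times by $t$, and $w^{-1}$ by reversing the order and the signs. The {\it multi-flow} $\Psi_w(x)$ is the set of points reached from $x$ by following an integral curve of $f_{i_1}$ for the time $s_1$, then one of $f_{i_2}$ for the time $s_2$, and so on. A family of words is {\it continuous} if locally, after inserting pairs with zero time, it has fixed indices and continuous times. We call $\ff$ {\it uniquely integrable} if the Cauchy problems for $\pm f_1,\dots,\pm f_k$ have unique solutions.

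\begin{definition}
A continuous family of words $W(\eps)$, $0<\eps<\eps_0$, {\em generates} a compact set $\Lambda\subset\rr^n$ at $q$ if $|W(\eps)|\to0$ and
\begin{equation}\label{gen}
\sup\Big\{d\Big(\frac{y-q}{\eps},\Lambda\Big):\ y\in\Psi_{W(\eps)}(q)\Big\}\longrightarrow0\qquad\text{as }\eps\to0^+.
\end{equation}
\end{definition}

\begin{proposition}\label{crit}
If $W$ generates $\Lambda$ at $q$ and $\ff$ is uniquely integrable, then $\Lambda$ is a $QDQ$ of the map $F(\eps):=\Psi_{W(\eps)}(q)$, $F(0):=q$, at $(0,q)$ in the direction of $\rr^+$.
\end{proposition}
\begin{proof}
Uniqueness implies continuous dependence on the data, so $F$ is continuous. For small $\delta$ and $0\le\eps<\delta$, put $\eps':=\max\{\eps,\delta^2\}$, $L_\delta(\eps):=(F(\eps')-q)/\eps'$ and $h_\delta(\eps):=F(\eps)-q-\eps L_\delta(\eps)$. By \eqref{gen}, $\sup_\eps d(L_\delta(\eps),\Lambda)\to0$ as $\delta\to0$. Moreover $h_\delta$ vanishes for $\eps\ge\delta^2$ and is $O(\delta^2)$ elsewhere.
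\end{proof}

Without uniqueness, the same proof applies to any continuous selection of $F$. The existence of such a selection near $0$ is necessary for $F$ to have a $QDQ$ at all.

\subsection{Essential Lie brackets}

For smooth fields, $[f,g]:=Dg\cdot f-Df\cdot g$. The next fact is standard (compare \cite{Young,CET,Yao}); we include its short proof.

\begin{proposition}\label{young}
Let $f\in C^{0,\alpha}$ and $g\in C^{0,\beta}$, with $\alpha,\beta\in(0,1]$ and $\alpha+\beta>1$. As $\eta\to0$, $[f_\eta,g_\eta]$ converges to a distribution, denoted by $[f,g]$, and locally
\begin{equation}\label{cet}
\big|[f_\eta,g_\eta]-[f,g]_\eta\big|\le C\eta^{\alpha+\beta-1},
\end{equation}
where $C$ depends only on $n,\alpha,\beta$ and the H\"older norms.
\end{proposition}
\begin{proof}
By symmetry, it is enough to treat a product $u\,\partial v$ of scalar functions $u\in C^{0,\alpha}$, $v\in C^{0,\beta}$. For a test function $\psi$ let $I_r:=\int u_r\,\partial v_r\,\psi$. If $r/2\le r'\le r$, then
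$$
I_{r'}-I_r=\int(u_{r'}-u_r)\,\partial v_{r'}\,\psi-\int(v_{r'}-v_r)(\psi\,\partial u_r+u_r\,\partial\psi),
$$
so that $|I_{r'}-I_r|\le Cr^{\alpha+\beta-1}\|\psi\|_{L^1}+Cr^\beta\|u_r\partial\psi\|_{L^1}$. Summing over dyadic scales, we see that $I_r$ has a limit $I_0$. Now take $\psi=\varphi_\eta(x-\cdot)$. The difference $I_0-u_\eta(x)\partial v_\eta(x)$ does not change if a constant is subtracted from $u$, so we may assume $u(x)=0$. Then $|u_r|\le C\eta^\alpha$ on the support of $\psi$ for $r\le\eta$. Hence $I_0-I_\eta$, $I_\eta$ and $u_\eta(x)\partial v_\eta(x)$ are all $O(\eta^{\alpha+\beta-1})$.
\end{proof}

If $f,g$ are continuous and of class $W^{1,1}$, the limit of $[f_\eta,g_\eta]$ exists as well, and it is the pointwise bracket.

Let $X_1,\dots,X_k$ be letters. If $S$ is a formal iterated bracket of these letters, $|S|$ denotes its length (a letter has length one), and $S(\ff)$ is obtained by substituting $f_i$ for $X_i$.

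\begin{definition}\label{classes}
Let $m\ge2$.
\begin{enumerate}
\item We say that $\ff$ is {\em of class $\HH_m$} if, for some $\gamma\in(0,1/m]$,
$$
S(\ff)\in C^{0,\,1-|S|/m+\gamma}\ \text{ whenever }|S|<m,\qquad S(\ff)\in L^\infty\ \text{ whenever }|S|=m.
$$
The brackets are defined recursively by Proposition \ref{young}. This is possible because the exponents of $S_1(\ff)$ and $S_2(\ff)$ add up to more than $1$ if $|S_1|+|S_2|\le m$.
\item (\cite{FR,FGR}) Let $B$ be a formal bracket in which each of $X_1,\dots,X_m$ occurs once. The {\em depth} of $B$ is $0$, and the two factors of a sub-bracket of depth $d$ have depth $d+1$. We say that $\ff=(f_1,\dots,f_m)$ is {\em of class $C^{B-1,1}$} if $f_i\in C^{d_i-1,1}$, where $d_i$ is the depth of $X_i$. In this case $B(\ff)\in L^\infty$.
\end{enumerate}
\end{definition}

Both classes contain all families of $C^{m-2,1}$ fields, and the fields of a family need not be distinct.

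\begin{definition}
For a field $h\in L^\infty$, let $K_r(h)$ be the closed convex hull of the essential range of $h$ on $q+\BB_r$, and let $h_{ess}(q):=\bigcap_{r>0}K_r(h)$. If $h=P(\ff)$, where $P$ is a formal bracket or a linear combination of formal brackets, we denote this set by $P_{ess}(\ff)(q)$ and call it an {\em essential Lie bracket}.
\end{definition}

The compact convex sets $K_r(h)$ converge to $h_{ess}(q)$ in the Hausdorff distance as $r\to0$, and $h_\eta(x)\in K_r(h)$ if $|x-q|+\eta\le r$. Moreover, $h_{ess}(q)$ lies in the convex hull of the limits of $h(x_l)$, where $x_l\to q$ within any given set of full measure. Therefore $[f,g]_{ess}(q)\subseteq[f,g]_{set}(q)$ for Lipschitz fields. Likewise $B_{ess}(\ff)(q)\subseteq B_{set}(\ff)(q)$ in the class $C^{B-1,1}$, because the independent sequences in \cite[Def.~2.10]{FGR} are allowed to coincide.

\subsection{Basic properties}

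\begin{proposition}\label{jacobi}
If $\ff$ is of class $\HH_m$, the map $S\mapsto S(\ff)$ extends linearly to the elements of degree at most $m$ of the free Lie algebra on $X_1,\dots,X_k$.
\end{proposition}
\begin{proof}
The bracket of Proposition \ref{young} is bilinear and antisymmetric. So we only have to check the Jacobi identity for brackets $a,b,c$ of $\ff$ whose lengths $i,j,l$ satisfy $i+j+l\le m$. Write $[b_\eta,c_\eta]=[b,c]_\eta+R$. By \eqref{cet}, $|R|\le C\eta^{1-(j+l)/m+2\gamma}$, while $|Da_\eta|\le C\eta^{\gamma-i/m}$. Thus $|R|$ and $|R||Da_\eta|$ tend to $0$ uniformly, and an integration by parts shows that $[a_\eta,R]\to0$ as a distribution. Hence $[a_\eta,[b_\eta,c_\eta]]\to[a,[b,c]]$, and the Jacobi identity passes to the limit.
\end{proof}

The usual multi-flow of a formal bracket $S$ of length $j$ is given by the word $w_S(t_1,\dots,t_j)$, in which one time is assigned to each occurrence of a letter:
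$$
w_{X_i}(t):=(i,t),\qquad w_{[S_1,S_2]}:=w_{S_1}w_{S_2}w_{S_1}^{-1}w_{S_2}^{-1}.
$$
From now on, $w_S$ without arguments stands for $w_S(1,\dots,1)$.

Let $G_m$ be the simply connected free nilpotent Lie group of step $m$ on $X_1,\dots,X_k$. For a word $w$ put $E(w):=\exp(s_1X_{i_1})\cdots\exp(s_NX_{i_N})\in G_m$, and let $\pi(w)$ be the projection of $E(w)$ to $G_{m-1}$. We shall use two well-known properties of these groups.
\begin{itemize}
\item[(G1)] {\it There is a continuous family of words $g\mapsto\hat g$ such that $\hat g$ represents $g$ and $|\hat 1|=0$.} Indeed, $E(w_S(t_1,\dots,t_j))=\exp(t_1\cdots t_jS+\text{higher degrees})$. So $g$ can be matched degree by degree, by appending words $w_S(\sgn(c)|c|^{1/j},|c|^{1/j},\dots,|c|^{1/j})$, where $S$ runs over a basis and $c$ depends continuously on $g$.
\item[(G2)] {\it Given a bounded set $H$ and $\kappa>0$, there is a box $A$, in graded exponential coordinates, with $|Ah\,\triangle\,A|\le\kappa|A|$ for all $h\in H$.} Here $|\cdot|$ is the Lebesgue measure, which is translation invariant. One takes $A=\delta_RA_0$, where $A_0$ is the unit cube and $\delta_R$ is the group dilation with $R$ large, since $|Ah\,\triangle\,A|/|A|=|A_0\delta_{1/R}(h)\,\triangle\,A_0|$.
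\end{itemize}

\section{EXPANSIONS AND AVERAGES OF MULTI-FLOWS}

For the multi-flows of smooth fields $Y_1,\dots,Y_k$, write $p^*Z:=(D\Psi_p)^{-1}\,Z\circ\Psi_p$ for the pull-back of a field $Z$ by a word $p$. Let $w(\lambda)$ have fixed indices $i_l$ and differentiable times $s_l(\lambda)$, and let $p_l$ consist of its first $l-1$ pairs. The chain rule gives (see \cite{AS})
\begin{equation}\label{var}
(D\Psi_{w(\lambda)})^{-1}\partial_\lambda\Psi_{w(\lambda)}=\sum_l s_l'(\lambda)\,p_l^*Y_{i_l},\qquad
\frac{d}{ds}\big(p\,(i,s)\big)^*Z=\big(p\,(i,s)\big)^*[Y_i,Z].
\end{equation}

\subsection{Two vector fields}

\begin{proposition}\label{two}
Let $f,g$ be as in Proposition \ref{young}, with $[f,g]\in L^\infty$. Let $s=s(\eps)>0$ and $\tau=\tau(\eps)>0$ satisfy
$$
s\tau=\eps,\qquad s=o(\eps^{1-\alpha}),\qquad \tau=o(\eps^{1-\beta}).
$$
Let $y(\eps)$ be reached from $q$ by four successive arcs, of durations $s,\tau,s,\tau$, which solve $\dot y=Y(y)+e$ with $Y=f,g,-f,-g$, respectively. A jump is allowed at the end of each arc. If the jumps and $\|e\|_{L^1}$ are $o(\eps)$, then
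$$
d\Big(\frac{y(\eps)-q}{\eps},\,[f,g]_{ess}(q)\Big)\longrightarrow0 .
$$
\end{proposition}
\begin{proof}
Take $\eta=\eps$, and let $\Psi$ refer to the fields $(f_\eta,g_\eta)$. Near $q$ we have
$$
s\|f-f_\eta\|_\infty+\tau\|g-g_\eta\|_\infty=o(\eps),\qquad s\|Df_\eta\|_\infty+\tau\|Dg_\eta\|_\infty=o(1).
$$
Put $w(\lambda):=(1,\lambda s)(2,\tau)(1,-\lambda s)(2,-\tau)$. By Gronwall's lemma, $y(\eps)=\Psi_{w(1)}(q)+o(\eps)$, and the differentials of all the multi-flows below are $I+o(1)$. Since $\Psi_{w(0)}=\id$, \eqref{var} yields the following form of the integral formula of \cite{RS1,RS2}:
$$
\Psi_{w(1)}(q)-q=s\int_0^1\!\!\int_0^\tau D\Psi_{w(\lambda)}(q)\,\big((1,\lambda s)(2,\sigma)\big)^*[f_\eta,g_\eta](q)\,d\sigma\,d\lambda .
$$
By \eqref{cet}, the integrand is uniformly within $o(1)$ of the convex set $K_r([f,g])$, for some $r=o(1)$.
\end{proof}

Admissible times exist in the whole range $\alpha+\beta>1$: take $s=\eps^a$ and $\tau=\eps^{1-a}$ with $1-\alpha<a<\beta$.

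\subsection{The class $\HH_m$}

Let $\ff$ be of class $\HH_m$, and let $M$ bound the brackets of length $m$ on a ball $q+\BB_R\Subset\Omega$. For small $t>0$ we set
$$
\eta:=t^{m-\gamma},\qquad Z_Q:=\big(Q(\ff)\big)_\eta ,
$$
where $Q$ is any Lie polynomial of degree at most $m$ (Proposition \ref{jacobi}). We write $x\cdot w$ for the multi-flow of $w$ along the smooth fields $Y_i:=tZ_{X_i}$, so that $x\cdot(vw)=(x\cdot v)\cdot w$. Pull-backs refer to these fields, while $\Psi$ refers to $\ff$.

The estimates of this subsection are uniform for $|x-q|\le R/2$ and for words of bounded duration. Their constants, and the required smallness of $t$, depend on $\ff$ only through $n$, $\gamma$, $R$ and a bound for the norms in Definition \ref{classes} on $q+\BB_R$. They remain valid at points within $O(t)$ of such $x$.

Since $\gamma\le1/m$, we have $t^j\eta^{1-j/m+\gamma}\le t^{m+\gamma}$ for $1\le j\le m$, and $t^m/\eta=t^\gamma$. In particular $t|f_i-Z_{X_i}|=O(t^{m+\gamma})$ and $t|DZ_{X_i}|=O(t^\gamma)$. Gronwall's lemma and \eqref{cet} now give
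\begin{align}
&D_x(x\cdot w)=I+O(t^\gamma),\qquad y=x\cdot w+O(t^{m+\gamma})\quad\text{for all }y\in\Psi_{tw}(x),\label{e1}\\
&t^{|S|+1}\big([Z_{X_i},Z_S]-Z_{[X_i,S]}\big)=O(t^{m+\gamma})\quad\text{if }|S|<m,\label{e2}\\
&|Z_S|\le M,\qquad DZ_S=O(t^{\gamma-m})\quad\text{if }|S|=m.\label{e3}
\end{align}

\begin{proposition}[Expansion]\label{expansion}
Let $w(\lambda)$, $0\le\lambda\le1$, have fixed indices, affine times $s_l(\lambda)$, and duration at most $\ell$. Let $\xi_j(\lambda)$ be the component of degree $j$ of $\big(\partial_\lambda E(w(\lambda))\big)E(w(\lambda))^{-1}$. Then
$$
\big(D_x(x\cdot w(\lambda))\big)^{-1}\partial_\lambda(x\cdot w(\lambda))
=\sum_{j<m}t^jZ_{\xi_j(\lambda)}(x)+t^m\!\int Z_S(x\cdot p)\,d\mu_\lambda(S,p)+O(t^{m+\gamma}).
$$
Here $\mu_\lambda$ is a signed measure on the pairs formed by a formal bracket $S$ of length $m$ and an initial segment $p$ of $w(\lambda)$. It is independent of $\ff,x,t$, and
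$$
\|\mu_\lambda\|\le\ell^{m-1}\sum_l|s_l'|,\qquad \int S\,d\mu_\lambda=\xi_m(\lambda).
$$
\end{proposition}
\begin{proof}
Fix $\lambda$. Let $p(\sigma)$ be the initial segment of $w(\lambda)$ of duration $\sigma$, and let $i(\sigma)$ and $u(\sigma)=\pm1$ be the index and the sign of the time in use at $\sigma$. For $|S|=j<m$, \eqref{var}, \eqref{e1} and \eqref{e2} give
\begin{equation}\label{rec}
t^jp(\sigma)^*Z_S=t^jZ_S+\int_0^\sigma u(\sigma')\,t^{j+1}p(\sigma')^*Z_{[X_{i(\sigma')},S]}\,d\sigma'+O(t^{m+\gamma}).
\end{equation}
In the Lie algebra of $G_m$ one has the parallel identity
\begin{equation}\label{recformal}
\Ad_{E(p(\sigma))}S=S+\int_0^\sigma u(\sigma')\Ad_{E(p(\sigma'))}[X_{i(\sigma')},S]\,d\sigma'.
\end{equation}
By \eqref{var}, the quantity to be expanded is $\sum_ls_l'\,t\,p_l^*Z_{X_{i_l}}(x)$, whereas $\sum_j\xi_j=\sum_ls_l'\Ad_{E(p_l)}X_{i_l}$. Apply \eqref{rec} $m-1$ times to the first sum, and \eqref{recformal} $m-1$ times to the second one. The coefficients of the two expansions are the same, so the terms of length $j<m$ in the first one add up to $t^jZ_{\xi_j}(x)$. The last terms are $(m-1)$-fold iterated integrals. They have the form $t^m\int p^*Z_S\,d\mu_\lambda$ and $\int\Ad_{E(p)}S\,d\mu_\lambda$, with the same measure $\mu_\lambda$, whose total variation is at most $\ell^{m-1}\sum|s_l'|$. Finally, if $|S|=m$, then $\Ad_{E(p)}S=S$ and $p^*Z_S(x)=Z_S(x\cdot p)+O(t^\gamma)$.
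\end{proof}

Different brackets $S$ are evaluated here at different points, and with weights of both signs. The next result removes this defect.

\begin{proposition}[Averaging]\label{average}
Let $P$ be a homogeneous Lie polynomial of degree $m$ and let $\rho>0$. There is a word $W$, depending only on $P$ and $\rho$, such that for every $\ff$ of class $\HH_m$
$$
d\Big(\frac{y-x}{t^m},\,K_r\big(P(\ff)\big)\Big)\le M\rho+O(t^\gamma)\qquad\text{for all }y\in\Psi_{tW}(x),
$$
where $r=|x-q|+O(t)$.
\end{proposition}
\begin{proof}
By (G1), there is a word $w$ with $E(w)=\exp P$. Put $c(x):=t^{-m}(x\cdot w-x)$. The constants $C_w$ below depend only on $w$ and $m$.

{\it Step 1.} Apply Proposition \ref{expansion} to $w(\lambda)=\lambda w$. Since $E(\lambda w)=\exp(\lambda^mP)$, we have $\xi_j=0$ for $j<m$. Integrating in $\lambda$ and using \eqref{e1}, we get
\begin{equation}\label{rep}
c(x)=\int Z_S(x\cdot p)\,d\mu(S,p)+O(t^\gamma),\qquad\int S\,d\mu=P,\qquad\|\mu\|\le|w|^m,
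\end{equation}
where $|p|\le|w|$. The same argument shows that every word of bounded duration with trivial image under $\pi$ moves points by $O(t^m)$. Hence $\pi(v)=\pi(v')$ implies $x\cdot v-x\cdot v'=O(t^m)$. By \eqref{e1} and \eqref{e3}, the function $c$ and the fields $Z_S$ with $|S|=m$ have Lipschitz constants $O(t^{\gamma-m})$. Therefore
\begin{equation}\label{factor}
\pi(v)=\pi(v')\ \Longrightarrow\ c(x\cdot v)-c(x\cdot v')=O(t^\gamma),\quad Z_S(x\cdot v)-Z_S(x\cdot v')=O(t^\gamma).
\end{equation}

{\it Step 2.} Since $c$ is bounded, \eqref{e1} gives
\begin{equation}\label{conj}
x\cdot(vwv^{-1})-x=t^m\big(c(x\cdot v)+O(t^\gamma)\big).
\end{equation}
Now let $|v|\le1$, and apply Proposition \ref{expansion} to $w(\lambda)=(\lambda v)w(\lambda v)^{-1}$. All the $\xi_j$ vanish, because $\exp P$ is central, and $\sum|s_l'|=2|v|$. Together with \eqref{conj}, this yields
\begin{equation}\label{equi}
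|c(x\cdot v)-c(x)|\le C_wM|v|+O(t^\gamma).
\end{equation}

{\it Step 3.} Let $\kappa\in(0,1)$. We use (G1) and (G2) in $G_{m-1}$, with $H=\{\pi(p):|p|\le|w|\}$. By \eqref{rep} and \eqref{factor}, for $g\in A$,
$$
c(x\cdot\hat g)=\int Z_S\big(x\cdot\widehat{g\pi(p)}\big)\,d\mu(S,p)+O(t^\gamma).
$$
Take the mean over $g\in A$. By (G2), suppressing $\pi(p)$ changes the mean of the integrand by at most $\kappa M$. Since $\int S\,d\mu=P$, we obtain
\begin{equation}\label{mean}
\Big|\fint_Ac(x\cdot\hat g)\,dg-\fint_AZ_P(x\cdot\hat g)\,dg\Big|\le C_wM\kappa+O(t^\gamma).
\end{equation}
The second mean belongs to $K_r(P(\ff))$, with $r=|x-q|+O(t)$.

{\it Step 4.} Divide $A$ into $N$ congruent boxes $A_l$ and choose $g_l\in A_l$. By (G1) and compactness, if the boxes are small enough, then $v:=\widehat{g_l^{-1}g}$ has duration at most $\kappa$ for all $g\in A_l$. As $\pi(\hat g_lv)=g$, \eqref{factor} and \eqref{equi} give
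\begin{equation}\label{riemann}
\Big|\frac1N\sum_{l=1}^Nc(x\cdot\hat g_l)-\fint_Ac(x\cdot\hat g)\,dg\Big|\le C_wM\kappa+O(t^\gamma).
\end{equation}
Let $W_0$ be the concatenation of the $N$ words $\hat g_lw\hat g_l^{-1}$. The displacement produced by each of them is $O(t^m)$, by \eqref{conj}, and has Lipschitz constant $O(t^\gamma)$, by \eqref{e1}. Hence every $y\in\Psi_{tW_0}(x)$ satisfies
$$
y-x=t^m\sum_{l=1}^Nc(x\cdot\hat g_l)+O(t^{m+\gamma}).
$$
By \eqref{mean} and \eqref{riemann}, the word $W:=N^{-1/m}W_0$ has the required property if $2C_w\kappa\le\rho$. None of the choices depends on $\ff$, $x$ or $t$.
\end{proof}

\subsection{The class $C^{B-1,1}$}

In this class, brackets other than the sub-brackets of $B$ may fail to exist. We therefore average over subsets of $\rr^n$ instead of subsets of a nilpotent group.

\begin{proposition}\label{euclid}
Let $B$ and $d_i$ be as in Definition \ref{classes}, and let $f_1,\dots,f_m$ be smooth fields on $\rr^n$ with $\|f_i\|_{C^{d_i}}\le M$. For a sub-bracket $S$ of depth $d$, write
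$$
\Psi_{tw_S}(x)=x+t^{|S|}U_S(t,x),\qquad 0<t\le1.
$$
The following facts hold, with constants depending only on $M,B,n$.
\begin{enumerate}
\item $U_S$ extends smoothly to $t=0$, $U_S(0,\cdot)=S(\ff)$, and $\|U_S\|_{C^d([0,1]\times\rr^n)}\le C$.
\item If $A\ne\emptyset$ is open and bounded, and $|\Psi_v(A)\setminus A|\le\kappa|A|$ for all words with $|v|\le t|w_B|$, then
$$
\Big|\fint_AD_x^d\big(U_S(t,x)-S(\ff)(x)\big)\,dx\Big|\le C(\kappa+t+\diam A).
$$
\end{enumerate}
\end{proposition}
\begin{proof}
If $|v|\le t|w_B|$, the Jacobians of $\Psi_v$ and of its inverse are $1+O(t)$. So, in the situation of 2, $|\Psi_v(A)\,\triangle\,A|\le(2\kappa+Ct)|A|$, and for every bounded continuous function $\phi$
\begin{equation}\label{inv}
\Big|\fint_A\phi\circ\Psi_v-\fint_A\phi\Big|\le C(\kappa+t)\|\phi\|_\infty .
\end{equation}
Recall also that $\Phi^{f_i}_t(x)-x$ is bounded in $C^{d_i}$ as a function of $(t,x)$, and is $O(t)$ in $C^{d_i}$ as a function of $x$.

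We argue by induction on $|S|$. If $S=X_i$, then $U_S(t,x)=\int_0^1f_i(\Phi^{f_i}_{\lambda t}(x))\,d\lambda$, which gives 1. Moreover $D^d_xU_S=\int_0^1(D^df_i)\circ\Phi^{f_i}_{\lambda t}\,d\lambda+O(t)$, so 2 follows from \eqref{inv}.

Let $S=[S_1,S_2]$, so that $S_1$ and $S_2$ have depth $d+1$. Put $k_i:=|S_i|$, $U_i:=U_{S_i}$, $a_\lambda:=\Psi_{\lambda tw_{S_1}}$, $b_\lambda:=\Psi_{\lambda tw_{S_2}}$, $a:=a_1$ and $b:=b_1$. Since $\Psi_{tw_S}=(a\circ b)^{-1}\circ b\circ a$, we have
$$
\Psi_{tw_S}-\id=J\,(b\circ a-a\circ b),\qquad J:=\int_0^1D\big((a\circ b)^{-1}\big)\big((1-\theta)\,a\circ b+\theta\, b\circ a\big)\,d\theta .
$$
Furthermore $b\circ a-a\circ b=t^{k_2}(U_2\circ a-U_2)-t^{k_1}(U_1\circ b-U_1)$. Integrating along the paths $a_\lambda$ and $b_\lambda$, we find
\begin{equation}\label{US}
U_S(t,x)=J\int_0^1\Big(D_xU_2(t,a_\lambda(x))\,V_1-D_xU_1(t,b_\lambda(x))\,V_2\Big)d\lambda,
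\end{equation}
where $V_i:=k_i\lambda^{k_i-1}U_i(\lambda t,x)+t\lambda^{k_i}(\partial_tU_i)(\lambda t,x)$. All the factors in \eqref{US} are bounded in $C^d$ as functions of $(t,x)$. In the $C^d$ norm with respect to $x$,
$$
J=I+O(t),\qquad a_\lambda,\,b_\lambda=\id+O(t),\qquad V_i=k_i\lambda^{k_i-1}S_i(\ff)+O(t).
$$
This proves 1. Now differentiate \eqref{US} $d$ times in $x$. The derivatives of $U_1,U_2$ of order at most $d$ are Lipschitz in $(t,x)$. So the terms containing only such derivatives agree, up to $O(t)$, with the corresponding terms of $D^d[S_1(\ff),S_2(\ff)]$. What remains is
\begin{align*}
D_x^d\big(U_S-S(\ff)\big)(x)={}&\int_0^1k_1\lambda^{k_1-1}\Big(D_x^{d+1}U_2(t,a_\lambda(x))-D^{d+1}S_2(\ff)(x)\Big)S_1(\ff)(x)\,d\lambda\\
&-\int_0^1k_2\lambda^{k_2-1}\Big(D_x^{d+1}U_1(t,b_\lambda(x))-D^{d+1}S_1(\ff)(x)\Big)S_2(\ff)(x)\,d\lambda+O(t).
\end{align*}
On $A$, the last factor in each integral is constant up to $O(\diam A)$. Taking the mean over $A$, we remove $a_\lambda$ and $b_\lambda$ by \eqref{inv}, and 2 follows from the inductive hypothesis.
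\end{proof}

\section{EXAMPLES}

\begin{example}[$B_{ess}$ can be much smaller than $B_{set}$]\label{small}
In the $(x,z)$-plane, let $B=[[X_1,X_2],X_3]$ and
$$
f_1=\partial_x,\qquad f_2=x\,\partial_x+\tfrac12x|x|\,\partial_z,\qquad f_3=\partial_x+(x+|x|)\,\partial_z .
$$
This family is of class $C^{B-1,1}$, and $[f_1,f_2]=\partial_x+|x|\partial_z$. Hence $B(\ff)=(1+\sgn x)\partial_z-(\sgn x)\partial_z=\partial_z$ almost everywhere. In the definition of $B_{set}$ the two signs are computed at independent points, so that
$$
B_{ess}(\ff)(0)=\{\partial_z\},\qquad B_{set}(\ff)(0)=[-1,3]\,\partial_z\ni0 .
$$
Thus $B_{set}$ does not guarantee any motion in the direction $\partial_z$, while $B_{ess}$ does.
\end{example}

\begin{example}[Rough families of class $\HH_m$]
Let $a\in C^{m-2,1}(\rr)$ and $b\in C^{0,\alpha}(\rr)$ be positive, with $\alpha>1-1/m$, and let
$$
f_1=\partial_x,\qquad f_2=a(x)b(z)\,\partial_z .
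$$
These fields are uniquely integrable. The mollifications of two fields of the form $u(x)b(z)\partial_z$ commute. So every bracket of length $j\in\{2,\dots,m\}$ is either $0$ or $\pm a^{(j-1)}(x)b(z)\partial_z$, and the family is of class $\HH_m$. If $b$ is a Weierstrass function, $f_2$ is nowhere differentiable. At the same time, the brackets of length $m$ may be discontinuous.
\end{example}

We now show that $\gamma=0$ cannot be allowed in Definition \ref{classes}, whichever multi-flow is used.

\begin{proposition}[Sharpness]\label{sharp}
Let $B$ be a formal bracket in which each of $X_1,\dots,X_m$ occurs once, $m\ge2$. There is a uniquely integrable family $\ff$ on $\rr^3$ such that
$$
S(\ff)\in C^{0,\,1-|S|/m}\cap W^{1,1}\ \text{ if }|S|<m,\qquad S(\ff)\in L^\infty\ \text{ if }|S|=m,
$$
and such that, for every family of words $W$, the set $B_{ess}(\ff)(0)$ is not a $QDQ$ of $\eps\mapsto\Psi_{W(\eps)}(0)$ at $(0,0)$ in the direction of $\rr^+$.
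\end{proposition}
\begin{proof}
On the line, each of the fields $\partial_z$, $\cos z\,\partial_z$, $\sin z\,\partial_z$ is, up to the sign, the bracket of the other two. By induction on the length, there are $a_i\in\{\pm1,\pm\cos,\pm\sin\}$ with $B(a_1\partial_z,\dots,a_m\partial_z)=\partial_z$. For any $S$, write $S(a_1\partial_z,\dots,a_m\partial_z)=a_S\partial_z$.

Choose a non-negative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{l\in\mathbb Z}\chi(2^lr)^m=1$ for $r>0$. We use coordinates $(y,z_0,z_1)$, and let $z_{[l]}$ be $z_0$ or $z_1$ according to the parity of $l$. Set
$$
f_i:=\sum_{l\in\mathbb Z}2^{-l(1-1/m)}\chi(2^l|y|)\,a_i(2^lz_{[l]})\,\partial_{z_{[l]}} .
$$
The coordinate $y$ is constant along integral curves, and the fields are smooth on each plane $y=\text{const}$. So $\ff$ is uniquely integrable. Terms with different indices $l$ commute: their supports are disjoint if the parities agree, and otherwise they act on different variables. Thus, for $y\neq0$ and $|S|=j$,
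$$
S(\ff)=\sum_{l\in\mathbb Z}2^{-l(1-j/m)}\chi(2^l|y|)^j\,a_S(2^lz_{[l]})\,\partial_{z_{[l]}} .
$$
With $\theta=1-j/m$, this gives $|S(\ff)|\le C|y|^\theta$ and $|DS(\ff)|\le C|y|^{\theta-1}$. The stated regularity follows. In particular the distributional brackets exist and are the pointwise ones.

Almost everywhere, $B(\ff)$ lies on the segment joining $\partial_{z_0}$ and $\partial_{z_1}$, so $0\notin B_{ess}(\ff)(0)$. On the other hand, all the fields vanish on $y=0$, so $\Psi_{W(\eps)}(0)=0$. A $QDQ$ of this constant map must contain $0$, since Definition \ref{qdq} gives $|L_\delta(\delta/2)|\le2\rho(\delta)$.
\end{proof}

For $m=2$, the same construction with amplitudes $2^{-l\alpha}$ and $2^{-l(1-\alpha)}$, where $0<\alpha<1$, shows that Proposition \ref{two} fails when $\alpha+\beta=1$, for any choice of the times.

\section{LIE BRACKETS OF ARBITRARY LENGTH}

Fix a continuous non-increasing function $\nu:(0,1)\to[1,+\infty)$ such that $\nu(\eps)\to+\infty$ and $\nu(\eps)=O(\log(1/\eps))$ as $\eps\to0$. The divergence may be arbitrarily slow.

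\begin{theorem}\label{main}
Let $m\ge2$, and let $B$ be a formal bracket in which each of $X_1,\dots,X_m$ occurs once.
\begin{itemize}
\item[\em(i)] Let $P$ be a homogeneous Lie polynomial of degree $m$. There is a family of words $W$, depending only on $P$ and $\nu$, with $|W(\eps)|\le\nu(\eps)\,\eps^{1/m}$, which generates $P_{ess}(\ff)(q)$ at $q$ for every $\ff$ of class $\HH_m$ and every $q$.
\item[\em(ii)] If $\ff$ is of class $C^{B-1,1}$, there is a family of words $W$, depending also on $\ff$ and $q$, with $|W(\eps)|\le\nu(\eps)\,\eps^{1/m}\log(1/\eps)$, which generates $B_{ess}(\ff)(q)$ at $q$.
\item[\em(iii)] If $B=[B',X_m]$ and $\ff$ is of class $\HH_m$ or $C^{B-1,1}$, then $B_{ess}(\ff)(q)$ is generated at $q$ by
$$
W(\eps)=w_B\big(t,\dots,t,\nu(\eps)t\big),\qquad t=\big(\eps/\nu(\eps)\big)^{1/m}.
$$
If $m=2$, it is also generated by $W(\eps)=w_B(\sqrt\eps,\sqrt\eps)$.
\end{itemize}
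In each case, if $\ff$ is uniquely integrable (as it always is in the class $C^{B-1,1}$), the essential bracket is a $QDQ$ of $\eps\mapsto\Psi_{W(\eps)}(q)$ at $(0,q)$ in the direction of $\rr^+$.
\end{theorem}

\begin{proof}
The last assertion follows from (i)--(iii) and Proposition \ref{crit}.

\smallskip
{\it Proof of (i).} For an integer $j\ge m$, say that $(\ff,q)$ is {\it $j$-bounded} if $n\le j$, $q+\BB_{1/j}\Subset\Omega$, and the norms in Definition \ref{classes}, computed on this ball with $\gamma=1/j$, are at most $j$. A given pair is $j$-bounded for all large $j$. Let $W_j$ be the word of Proposition \ref{average} for $\rho=j^{-2}$. Since the estimates there are uniform, there is $\delta_j>0$ such that, for every $j$-bounded pair,
\begin{equation}\label{level}
d\Big(\frac{y-x}{t^m},K_{1/j}\big(P(\ff)\big)\Big)\le\frac2j\qquad\text{if }\ |x-q|\le\frac1{2j},\quad 0<t^m\le\delta_j,\quad y\in\Psi_{tW_j}(x).
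\end{equation}
Choose $\eps_j$ strictly decreasing to $0$, with
$$
\eps_j\le\min\{\delta_j,\delta_{j+1}\},\qquad\nu(\eps_j)\ge|W_j|+|W_{j+1}|,\qquad j\,|W_j|\,\eps_j^{1/m}\le\frac1{2j+2}.
$$
For $\eps=\lambda\eps_j+(1-\lambda)\eps_{j+1}$, $0\le\lambda\le1$, define
$$
W(\eps):=\big((\lambda\eps)^{1/m}W_j\big)\,\big(((1-\lambda)\eps)^{1/m}W_{j+1}\big).
$$
This family is continuous, and $|W(\eps)|\le\nu(\eps)\eps^{1/m}$. For large $j$, the first factor takes $q$ to points within $1/(2j+2)$ of $q$, so \eqref{level} applies to both factors. The set $K_{1/j}(P(\ff))$ is convex and contains $K_{1/(j+1)}(P(\ff))$. Hence $(y-q)/\eps$ is within $2/j$ of $K_{1/j}(P(\ff))$ for all $y\in\Psi_{W(\eps)}(q)$, and \eqref{gen} follows.

\smallskip
{\it Proof of (ii).} After multiplication by a cut-off function equal to $1$ near $q$, we may assume $f_i\in W^{d_i,\infty}(\rr^n)$. Proposition \ref{euclid} applies to the mollified family $\ff_\eta$, with constants independent of $\eta$. By induction on the length, if $S$ has depth $d$, then $D^dS(\ff)$ is a sum of products of derivatives of the $f_i$, in each of which at most one factor has the maximal order $d_i$. The other factors are Lipschitz. Since $(uv)_\eta-u_\eta v_\eta=O(\eta)$ when $u$ is Lipschitz and $v$ is bounded, we get
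\begin{equation}\label{Bmoll}
B(\ff_\eta)=\big(B(\ff)\big)_\eta+O(\eta).
\end{equation}

For large $j$ put $\eps_j:=2^{-j}$ and
$$
N=N_j:=\big\lfloor\nu(\eps_{j-1})^{1/4}\big\rfloor,\quad t:=(\eps_j/N^2)^{1/m},\quad\eta:=t^m,\quad h_0:=\lceil2mnN\log(1/t)\rceil,\quad T:=h_0\,t\,|w_B| .
$$
As $j\to\infty$, we have $N\to\infty$ and $N^2T\to0$. Let $U_B$ refer to $\ff_\eta$.

We first find an almost invariant set, by the usual volume growth argument. For $h=0,\dots,h_0$, let $A_h$ be the set of points reached from $q+\BB_\eta$, along $\ff_\eta$, by words of duration at most $ht|w_B|$. These sets are open, increasing, and contained in $q+\BB_{CT}\subseteq q+\BB_1$. Therefore
$$
|A_{h_0}|/|A_0|\le t^{-mn}<2^{h_0/N}\le(1+1/N)^{h_0},
$$
and so $|A_{h+1}|\le(1+1/N)|A_h|$ for some $h<h_0$. The set $A:=A_h$ satisfies the hypothesis of Proposition \ref{euclid} with $\kappa=1/N$. By that proposition, with $S=B$, and by \eqref{Bmoll},
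$$
b_j:=\fint_AU_B(t,x)\,dx\qquad\text{satisfies}\qquad d\big(b_j,B_{ess}(\ff)(q)\big)\to0 .
$$
By Carath\'eodory's theorem, $b_j$ is arbitrarily close to convex combinations of $n+1$ values of $U_B(t,\cdot)$ on $A$. Rounding the weights to multiples of $1/N$, we find $y_1,\dots,y_N\in A$, possibly repeated, with
\begin{equation}\label{cara}
\frac1N\sum_{l=1}^NU_B(t,y_l)=b_j+O(1/N).
\end{equation}
Each $y_l$ is reached along $\ff_\eta$ from a point $x_l\in q+\BB_\eta$, by a word $v_l$ with $|v_l|\le T$. Put $z_l:=v_l\,(tw_B)\,v_l^{-1}$.

For a word of duration $O(T)$, the multi-flow of $\ff_\eta$ has differential $I+O(T)$, and it differs from the multi-flow of $\ff$ by $O(Tt^m)$. Along $\ff_\eta$, the word $z_l$ thus moves $x_l$ by $t^m(U_B(t,y_l)+O(T))$. Consequently, along $\ff$,
\begin{equation}\label{zl}
\Psi_{z_l}(x)-x=t^m\big(U_B(t,y_l)+O(N^2T)\big)\qquad\text{if }|x-q|=O(\eps_j).
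\end{equation}
For the same reasons, and because $U_B$ is bounded, any word $v\,(t'w_B)\,v^{-1}$ with $|v|\le T$ and $0\le t'\le t$ moves every point by $O(t^m)$.

Consider the word $(z_1\cdots z_N)^N$, which has $N^2$ factors. We join it to the empty word by a continuous family $\zeta_j(\lambda)$, $0\le\lambda\le1$, in which the factors are created in order, each during a parameter interval of length $N^{-2}$. The factor $z_l$ is created through the words $(\theta v_l)(\theta'tw_B)(\theta v_l)^{-1}$, by raising first $\theta$ and then $\theta'$ from $0$ to $1$. Thus $\zeta_j(\lambda)$ consists of $\lfloor\lambda N\rfloor$ complete blocks $z_1\cdots z_N$, followed by a word which moves points by $O(Nt^m)=o(\eps_j)$. If $|x-q|=O(\eps_j)$, the same is true of the points reached from $x$ after each factor. So \eqref{cara} and \eqref{zl} give, uniformly in $\lambda$,
$$
\Psi_{\zeta_j(\lambda)}(x)-x=\lambda\eps_jb_j+o(\eps_j).
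$$
For $\eps=\lambda\eps_j+(1-\lambda)\eps_{j+1}$ set $W(\eps):=\zeta_j(\lambda)\,\zeta_{j+1}(1-\lambda)$. This family is continuous, and
$$
\Psi_{W(\eps)}(q)-q=\lambda\eps_jb_j+(1-\lambda)\eps_{j+1}b_{j+1}+o(\eps).
$$
Since $B_{ess}(\ff)(q)$ is convex, \eqref{gen} holds. Finally $|\zeta_j(\lambda)|\le3N^2T\le CN^3\eps_j^{1/m}\log(1/\eps_j)$. Hence $|W(\eps)|\le C\nu(\eps)^{3/4}\eps^{1/m}\log(1/\eps)$, which gives the stated bound for small $\eps$.

\smallskip
{\it Proof of (iii).} We apply Proposition \ref{two} with
$$
f=B'(\ff),\qquad g=f_m,\qquad s=t^{m-1},\qquad\tau=\nu(\eps)t .
$$
In the class $C^{B-1,1}$ we have $\alpha=\beta=1$, and $s,\tau\to0$. In the class $\HH_m$ we have $\alpha=1/m+\gamma$ and $\beta=1-1/m+\gamma$, while $s\le\eps^{1-1/m}$ and $\tau\le\nu(\eps)\eps^{1/m}$. So the conditions on the times hold in both cases. If $m=2$, they also hold for $s=\tau=\sqrt\eps$, and the four arcs are exact integral curves, so there is nothing more to prove.

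Let $m\ge3$. Since $t^m=o(\eps)$, it is enough to show that every point of $\Psi_{tw_{B'}^{\pm1}}(x)$, for $x$ near $q$, is reached from $x$ by an arc $\dot y=\pm f(y)+e$ of duration $s$ followed by a jump, where the jump and $\|e\|_{L^1}$ are $O(t^m)$.

In the class $C^{B-1,1}$, the sub-bracket $B'$ has depth $1$. Part 1 of Proposition \ref{euclid}, applied to $\ff_\eta$ with $\eta\to0$, gives $\Psi_{tw_{B'}}(x)=x+sf(x)+O(t^m)$. As $f$ is Lipschitz and $s^2\le t^m$, the inverse map is $x-sf(x)+O(t^m)$. The straight segment from $x$ to its image, run in the time $s$, is then an arc of the required kind.

In the class $\HH_m$, apply Proposition \ref{expansion} to $w(\lambda)=\lambda w_{B'}^{\pm1}$. Here $\xi_j=0$ for $j<m-1$, and $\xi_{m-1}=\pm(m-1)\lambda^{m-2}B'$. By \eqref{rec}, $w(\lambda)^*Z_{B'}=Z_{B'}+O(t)$, that is,
$$
D_x(x\cdot w(\lambda))\,Z_{B'}(x)=Z_{B'}(x\cdot w(\lambda))+O(t).
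$$
Moreover $t^{m-1}(Z_{B'}-f)=O(t^{m+\gamma})$. Hence $y(\lambda):=x\cdot w(\lambda)$ satisfies
$$
y'(\lambda)=\pm(m-1)\lambda^{m-2}t^{m-1}f(y(\lambda))+O(t^m).
$$
In the parameter $(\lambda t)^{m-1}\in[0,s]$, this is an arc with $\|e\|_{L^1}=O(t^m)$. By \eqref{e1}, its end-point is within $O(t^{m+\gamma})$ of every point of $\Psi_{tw_{B'}^{\pm1}}(x)$.
\end{proof}

\begin{remark}
A compact set containing a $QDQ$ is again a $QDQ$. So the result of \cite[Section 5]{AR1} follows from the case $m=2$ of (iii), applied to Lipschitz fields. For $m\ge3$ the multi-flows of Theorem \ref{main} last longer than the usual ones with equal times, whose duration is $O(\eps^{1/m})$. By \cite[Section 7]{RS2}, the latter cannot be kept in general if $B_{set}$ is replaced by $B_{ess}$. We do not know whether other multi-flows of duration $O(\eps^{1/m})$ always generate the essential bracket.
\end{remark}

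\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, {\it Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{AR1} F. Angrisani and F. Rampazzo, Quasi Differential Quotients, arXiv preprint, July 2021.

\bibitem{AR2} F. Angrisani and F. Rampazzo, Goh conditions for minima of nonsmooth problems with unbounded controls, {\it ESAIM Control Optim. Calc. Var.} 29 (2023), paper 17.

\bibitem{AR3} F. Angrisani and F. Rampazzo, Goh and Legendre--Clebsch conditions for nonsmooth control systems, {\it SIAM J. Control Optim.} 63 (2025), 86--111.

\bibitem{BT} S. Bianchini and L. Talamini, Rough vector fields with vanishing Lie brackets, arXiv:2611.24175.

\bibitem{CET} P. Constantin, W. E and E.~S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, {\it Comm. Math. Phys.} 165 (1994), 207--209.

\bibitem{FGR} E. Feleqi, R. Gupta and F. Rampazzo, An $L^\infty$ Rashevskii--Chow theorem, arXiv:2509.07572.

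\bibitem{FR} E. Feleqi and F. Rampazzo, Iterated Lie brackets for nonsmooth vector fields, {\it NoDEA Nonlinear Differential Equations Appl.} 24 (2017), paper 61.

\bibitem{Fol} E. F\o lner, On groups with full Banach mean value, {\it Math. Scand.} 3 (1955), 243--254.

\bibitem{PR} M. Palladino and F. Rampazzo, A geometrically based criterion to avoid infimum gaps in optimal control, {\it J. Differential Equations} 269 (2020), 10107--10142.

\bibitem{RS1} F. Rampazzo and H.~J. Sussmann, Set-valued differentials and a nonsmooth version of Chow's theorem, {\it Proc. 40th IEEE Conference on Decision and Control}, 2001.

\bibitem{RS2} F. Rampazzo and H.~J. Sussmann, Commutators of flow maps of nonsmooth vector fields, {\it J. Differential Equations} 232 (2007), 134--175.

\bibitem{Yao} L. Yao, The Frobenius theorem for log-Lipschitz subbundles, arXiv:2004.07288.

\bibitem{Young} L.~C. Young, An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.} 67 (1936), 251--282.

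\end{thebibliography}

\end{document}
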